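# Necessary and Sufficient Abstractions for Additive Q-Functions over Factored Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

When each action is a combination of sub-actions, reinforcement learning (RL) methods often model the Q-function as a sum with one term per sub-action. Tang et al. (2022) proved that this model is exact if the problem maps onto independent parallel MDPs, and conjectured that their conditions cannot be relaxed in general. In this work, we replace those conditions with strictly weaker ones, under which sub-actions may be correlated and may all act on the same state variables. We then prove a converse. Consider the KL-regularized improvements of a given policy as the discount factor, the temperature and a fixed cost for each sub-action vary. If our conditions hold, all of their Q-functions are additive. Otherwise, almost none of them are. Thus additivity that survives small perturbations forces suitable state abstractions to exist. We also give a polynomial-time algorithm that finds the coarsest such abstractions or shows that there are none.

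## 1 Introduction

A clinician who chooses doses for several drugs faces a number of options that is exponential in the number of drugs. A common remedy in value-based RL is to write the Q-function as a sum of per-drug terms. This removes most of the parameters, but it introduces bias unless the true Q-function has that form.

Tang et al. [1] gave sufficient conditions for zero bias. They ask for one state abstraction per sub-action, such that the abstract states evolve independently, the reward is a sum of local rewards, and the policy is a product of local policies. They also showed by example that none of these conditions is necessary. Their necessary condition states that the closed-form solution of the Bellman equation is additive, and it does not identify any structure in the MDP. Other criteria [2, 3] start from a given factorization of the state and characterize stronger properties than additivity in the action. It has therefore remained unclear whether additivity has anything to do with abstractions at all.

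In this work, we show that it does, and we identify the right notion of abstraction. First, we weaken all three conditions of [1] and keep the conclusion (Theorem 1). Second, we prove that the weakened conditions are necessary if additivity is to hold on a set of regularized policy improvement problems of positive measure (Theorem 3). This is our main result. No factorization or abstraction is assumed: the proof constructs the abstractions from the Q-function, using Ax's theorem on the transcendence of exponentials [4]. Third, we show that the conditions can be decided in polynomial time (Theorem 6), whereas a corresponding question about unregularized optimal policies is coNP-hard (Proposition 4).

## 2 Problem Setup

We work with a finite Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, transition probabilities $p(s'|s,\boldsymbol a)$, rewards $r(s,\boldsymbol a)$ and discount factor $\gamma\in[0,1)$. We write $Q^\pi$ for the Q-function of a stationary policy $\pi$ and $Q^*$ for the optimal Q-function. For $w:\mathcal S\to\mathbb R$, let
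$$(Pw)(s,\boldsymbol a)=\sum_{s'}p(s'|s,\boldsymbol a)\,w(s').$$

### 2.1 Factored Action Spaces

Let $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_D$ with every $|\mathcal A_d|\ge2$. In each $\mathcal A_d$ we fix an arbitrary reference sub-action $0$, such as "no treatment." The action $\boldsymbol 0$ uses the reference in every coordinate, and $\boldsymbol e_d(b)$ is obtained from $\boldsymbol 0$ by setting coordinate $d$ to $b$. The $d$-th marginal of $\pi(\cdot|s)$ is $\pi_d(\cdot|s)$. A *state abstraction* is any map defined on $\mathcal S$, and its *cells* are its nonempty level sets.

### 2.2 Linear Decomposition of the Q-Function

We call $f:\mathcal S\times\mathcal A\to\mathbb R$ *additive* if
$$f(s,\boldsymbol a)=\sum_{d=1}^D q_d(s,a_d)\tag{1}$$
for some functions $q_d$, each of which may use the whole state. Equivalently, $f$ satisfies the linear equations
$$f(s,\boldsymbol a)=f(s,\boldsymbol 0)+\sum_d\big[f(s,\boldsymbol e_d(a_d))-f(s,\boldsymbol 0)\big].\tag{2}$$

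Theorem 1 of [1] states that $Q^\pi$ is additive if there are abstractions $\boldsymbol\phi=(\phi_1,\dots,\phi_D)$ such that, with $z_d=\phi_d(s)$,
$$\Pr\big(\boldsymbol\phi(s')=\boldsymbol z'\mid s,\boldsymbol a\big)=\prod_d p_d(z'_d|z_d,a_d),\qquad r(s,\boldsymbol a)=\sum_d r_d(z_d,a_d),\qquad \pi(\boldsymbol a|s)=\prod_d\pi_d(a_d|z_d).\tag{3}$$

## 3 Theoretical Analyses

We begin with the weaker sufficient conditions and then prove that they are necessary. We next ask whether the converse needs regularization, and finish by showing how to check the conditions. Proofs are in Appendix B.

### 3.1 Sufficient Conditions for Zero Bias

Under (3), each sub-action controls its own part of the state. We ask only that the effects of the sub-actions add up in expectation, on a suitable space of state features.

**Definition 1.** Let $\boldsymbol\psi=(\psi_1,\dots,\psi_D)$ be state abstractions. Let $W$ be a linear space of functions on $\mathcal S$ that contains, for each $d$, every function of $\psi_d(s)$. Define
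$$\mathcal F=\Big\{(s,\boldsymbol a)\mapsto w(s)+\sum_d g_d(\psi_d(s),a_d)\ :\ w\in W,\ g_1,\dots,g_D\text{ arbitrary}\Big\}.$$
The pair $(\boldsymbol\psi,W)$ is an *additive abstraction* of $(p,r,\pi)$ if:

- **(C1)** $Pw\in\mathcal F$ for every $w\in W$;
- **(C2)** $r\in\mathcal F$;
- **(C3)** each marginal $\pi_d(\cdot|s)$ depends on $s$ only through $\psi_d(s)$.

**Theorem 1.** *Suppose $(p,r,\pi)$ has an additive abstraction. For every $\gamma\in[0,1)$, the space $\mathcal F$ is closed under the Bellman operator of $\pi$ and under the Bellman optimality operator. Hence $Q^\pi$ and $Q^*$ lie in $\mathcal F$ and are additive. Moreover, some optimal policy chooses each $a_d$ as a function of $\psi_d(s)$.*

As in [1], the learner does not need to know the abstraction in order to use (1). The theorem contains two earlier sufficient conditions.

**Proposition 2.** *An additive abstraction exists (a) whenever (3) holds, and (b) for every policy, whenever $r$ and all the functions $p(s'|\cdot,\cdot)$ are additive, as in the decomposable games of [2].*

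The next example is a controlled version of the influence model [5]. It shows that Theorem 1 is strictly more general than both cases.

**Example 1** (Treatments with shared targets). Let $D\ge2$ and $\mathcal S=\mathcal A=\{0,1\}^D$. Think of the coordinates of $s$ as clinical markers. Suppose that
$$\Pr(s'_k=1\mid s,\boldsymbol a)=\sum_d\zeta_{k,d}(s_d,a_d),\qquad r(s,\boldsymbol a)=\sum_d r_d(s_d,a_d),$$
with any joint law for the next markers. Every treatment may act on every marker. Still, $\psi_d(s)=s_d$ and $W=\operatorname{span}\{1,s_1,\dots,s_D\}$ satisfy (C1) and (C2). Theorem 1 therefore applies to $Q^*$ and to every policy whose $d$-th marginal depends only on $s_d$.

For a concrete instance, take $\zeta_{k,d}=a_d(1+s_d)/(2D)$, conditionally independent next markers, and $r=\sum_d s_d$. Then (3) fails for *every* choice of $\boldsymbol\phi$. Indeed, for $j\ne d$, it requires $\phi_d(s')$ to have the same law under $\boldsymbol 0$ and under $\boldsymbol e_j(1)$. The first action leads to a single state and the second can lead to any state, so $\phi_d$ is constant. This would make $r$ independent of the state. Case (b) fails too, since the probability of moving from the all-zero state to the all-one state is $(\sum_d a_d/(2D))^D$, which is not additive. ◁

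### 3.2 Necessary Conditions for Zero Bias

A single Q-function can be additive through a numerical coincidence. Such a coincidence is of little use in learning, because it need not survive the first policy update. We therefore ask when additivity persists as the policy is improved and the objective is slightly changed.

Let $\pi(\boldsymbol a|s)=\prod_d\pi_d(a_d|s)$ be a product policy with full support. Its factors may depend on the whole state. An *offset* $c\in\mathbb R^m$, where $m=\sum_d(|\mathcal A_d|-1)$, assigns a fixed bonus or cost $c_d(b)$ to each sub-action $b\ne0$. With $c_d(0)=0$, put
$$r_c(s,\boldsymbol a)=r(s,\boldsymbol a)+\sum_d c_d(a_d).$$
Offsets do not depend on the state, so they carry no information about abstractions.

**Definition 2.** For $\theta=(\gamma,\beta,c)$, let $(U_\theta,G_\theta)$ be the unique solution of
$$G_\theta=\beta r_c+\gamma PU_\theta,\qquad U_\theta(s)=\log\sum_{\boldsymbol a}\pi(\boldsymbol a|s)\,e^{G_\theta(s,\boldsymbol a)}.\tag{4}$$
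Let $\pi_\theta(\boldsymbol a|s)=\pi(\boldsymbol a|s)e^{G_\theta(s,\boldsymbol a)-U_\theta(s)}$. Let $Q_\theta$ be the ordinary, unregularized Q-function of $\pi_\theta$ for reward $r_c$ and discount factor $\gamma$.

For $\beta>0$, the policy $\pi_\theta$ is optimal for $r_c$ under a KL penalty of weight $1/\beta$ toward $\pi$, and $G_\theta/\beta$ is the regularized Q-function [6]. When $c=0$, the function $Q_\theta$ equals $Q^\pi$ at $\beta=0$ and tends to $Q^*$ as $\beta\to\infty$. Let $\Theta=(0,1)\times(0,\infty)\times\mathbb R^m$.

**Theorem 3.** *For every finite MDP with a factored action space and every product policy $\pi$ with full support, the following are equivalent.*

1. *$(p,r,\pi)$ has an additive abstraction.*
2. *$Q_\theta$ is additive for every $\theta\in\Theta$.*
3. *$Q_\theta$ is additive for all $\theta$ in some subset of $\Theta$ of positive Lebesgue measure.*

*The equivalence also holds with $G_\theta$ in place of $Q_\theta$.*

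In particular, suppose additivity holds on one open set of parameters, which may involve only tiny offsets and tiny changes to $\pi$. Then the abstractions exist, and by Theorem 1 the optimal Q-function is additive for every discount factor and every offset. In this sense, the conditions of Theorem 1 cannot be relaxed further.

*Remark.* If $\pi$ is uniform, (C3) is vacuous and Theorem 3 is a statement about the MDP alone. A deterministic or correlated policy $\pi$ can be replaced by $\prod_d\big(\tfrac12\pi_d+\tfrac1{2|\mathcal A_d|}\big)$. This product policy has full support and has exactly the same additive abstractions as $\pi$.

The proof that (3) implies (1) runs as follows. When $G_\theta$ is additive, the log-sum-exp in (4) splits into one term for each state and each coordinate $d$. We place two states in the same cell of $\psi_d$ if their regularized log-odds over $\mathcal A_d$ agree as functions of $c$. The terms belonging to different cells are coupled through the Bellman equation, so they could in principle cancel one another. The key step, Lemma 8, shows that they are linearly independent when $\gamma$ is generic. Additivity must then hold cell by cell, which yields Definition 1.

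### 3.3 Can the Regularization Be Removed?

One might hope for a similarly simple criterion for the unregularized optimal Q-function. The following result is an obstacle.

**Proposition 4.** *Given an MDP with rational data, it is coNP-hard to decide whether the optimal Q-function for $r_c$ is additive for all $c\in[0,1]^m$. This holds even for $D=2$ and $\gamma=1/2$.*

The proof also gives MDPs whose optimal Q-function is additive on one open set of offsets and non-additive on another. So the all-or-almost-none behavior in Theorem 3 depends on regularization. Appendix C shows that the converse also fails if we examine only $\pi$ itself, only $c=0$, or only one discount factor.

### 3.4 Practical Considerations: Can the Conditions Be Checked?

Let $P_{\boldsymbol a}$ be the transition matrix of action $\boldsymbol a$ and let $r_{\boldsymbol a}=r(\cdot,\boldsymbol a)$. Define the *individual effects* and the *interactions*
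$$\Delta_{d,b}=P_{\boldsymbol e_d(b)}-P_{\boldsymbol 0},\qquad \rho_{d,b}=r_{\boldsymbol e_d(b)}-r_{\boldsymbol 0},$$
$$J_{\boldsymbol a}=P_{\boldsymbol a}-P_{\boldsymbol 0}-\sum_d\Delta_{d,a_d},\qquad \eta_{\boldsymbol a}=r_{\boldsymbol a}-r_{\boldsymbol 0}-\sum_d\rho_{d,a_d}.$$
Let $W(\boldsymbol\psi)$ be the span of all vectors $P_{\boldsymbol 0}^k v$, where $k\ge0$ and $v$ is either $r_{\boldsymbol 0}$ or the indicator of a cell of some $\psi_d$.

**Proposition 5.** *Given $\boldsymbol\psi$, some $W$ makes $(\boldsymbol\psi,W)$ an additive abstraction if and only if:*

- **(L)** *for all $d$ and $b$, the functions $\pi_d(b|\cdot)$, $\rho_{d,b}$ and $\Delta_{d,b}w$, for $w\in W(\boldsymbol\psi)$, are constant on the cells of $\psi_d$;*
- **(N)** *for all $\boldsymbol a$, we have $\eta_{\boldsymbol a}=0$ and $J_{\boldsymbol a}w=0$ for $w\in W(\boldsymbol\psi)$.*

*In that case $W(\boldsymbol\psi)$ is the smallest such space.*

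These conditions can be read in clinical terms. Give a combination of treatments once, return to the reference treatment, and follow the expected reward and the distribution of each abstract state. Condition (N) says that at every lag, the effect of the combination is the sum of the individual effects. Condition (L) says that the effect of treatment $d$, and the policy's use of it, depend on the patient only through $\psi_d$. Two drugs may thus act on the same vital sign.

**Theorem 6.** *Given rational tables for $(p,r,\pi)$, one can decide in polynomial time whether an additive abstraction exists. If it does, there is a unique coarsest choice of the partitions $\psi_1,\dots,\psi_D$, and the algorithm returns it.*

## 4 Related Work

The closest work is [1], whose sufficient conditions were later used for off-policy evaluation [8]. Lee et al. [9] studied projected Q-functions for sub-actions that intervene on disjoint state variables. Zhan et al. [10] allow low-order interactions in the reward while assuming decoupled transitions. Additive value functions for factored states go back at least to Koller and Parr [11].

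Two earlier papers prove equivalences. Dou et al. [2] showed that the Bellman image of *every* function decomposes over agents exactly when the reward and the whole transition kernel do. Chen and Peng [3] fix a product state space and a policy. They show that the Q-function splits for all local rewards, with each term determined by one agent's state, action and reward, exactly when the state-action transition matrix is a linear combination of product matrices. Their criterion already allows dependent transitions and shared randomness, and we do not claim that our results contain it. However, it requires each agent's next state to be unaffected by the other agents' actions, so it excludes Example 1. To our knowledge, Theorem 3 is the first result to derive abstractions from additivity in the sense of (1).

Several of our tools are borrowed. The proof of Theorem 1 follows the induction in [1], combined with the idea of feature spaces preserved by the dynamics [12]. The algorithm adapts partition refinement for bisimulation [7]. Lemma 8 is in the spirit of identifiability theorems for feedforward neural networks [13, 14], which study complex singularities. Our equations contain feedback, and we use Ax's theorem instead. Comparing linear dimensions over two fields within Ax's inequality is a technique from the study of generic powers [15]. Encoding graph cuts in piecewise-linear functions, as in Proposition 4, is a known device in network verification [16].

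## 5 Conclusion

We weakened the conditions of Tang et al. for an additive Q-function and proved that the resulting conditions are necessary for additivity that persists under regularized policy improvement. They can be checked in polynomial time, and they determine canonical abstractions when they hold. Natural next steps are a quantitative converse for nearly additive Q-functions and an extension to overlapping groups of sub-actions.

## A Additional Discussion

**Limitations.** Theorem 3 concerns exact additivity over a family of problems. It does not say that one additive $Q^\pi$ implies an abstraction, which is false (Appendix C). It also gives no lower bound on the size of the bias when the conditions fail. The algorithm needs the model and is polynomial in the size of its tables, which list all joint actions. We make no claim that any particular clinical dataset satisfies the conditions.

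**Completeness.** Tang et al. distinguish realizability from Bellman completeness and leave the latter unexamined. Theorem 1 provides a complete linear class $\mathcal F$. The larger class of all additive functions need not be complete, so this does not by itself give a guarantee for fitted Q-iteration with (1).

## B Detailed Theoretical Analyses

### B.1 Sufficient Conditions

*Proof of Theorem 1.* Let $f(s,\boldsymbol a)=w(s)+\sum_d g_d(\psi_d(s),a_d)$ belong to $\mathcal F$. Then
$$\sum_{\boldsymbol a}\pi(\boldsymbol a|s)f(s,\boldsymbol a)=w(s)+\sum_d\sum_b\pi_d(b|s)\,g_d(\psi_d(s),b),$$
$$\max_{\boldsymbol a}f(s,\boldsymbol a)=w(s)+\sum_d\max_b g_d(\psi_d(s),b).$$
In both lines the $d$-th summand is a function of $\psi_d(s)$, by (C3) in the first line. So both right-hand sides lie in $W$. By (C1) and (C2), $r+\gamma Pv\in\mathcal F$ whenever $v\in W$. This proves closure under both operators.

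Iterating them from $0$ shows that all finite-horizon Q-functions lie in $\mathcal F$. Since $\mathcal F$ is finite-dimensional, it contains the limits $Q^\pi$ and $Q^*$. A greedy action for $Q^*$ is found by maximizing each $g_d(\psi_d(s),\cdot)$ separately. ∎

*Remark.* The induction also works for $\gamma=1$, and for countable $\mathcal S$ if the functions in Definition 1 are required to be bounded. Since (2) is preserved by pointwise limits, $Q^\pi$ is then additive whenever it is the limit of its finite-horizon versions.

*Proof of Proposition 2.* For (a), take $\boldsymbol\psi=\boldsymbol\phi$ and let $W$ consist of the sums $\sum_d u_d(\phi_d(s))$. By (3), $\phi_d(s')$ has law $p_d(\cdot|\phi_d(s),a_d)$. So $P(u_d\circ\phi_d)$ is a function of $(\phi_d(s),a_d)$, which gives (C1). Conditions (C2) and (C3) are immediate.

For (b), let each $\psi_d$ be the identity and let $W=\mathbb R^{\mathcal S}$. Then $\mathcal F$ is the space of all additive functions, and all three conditions hold. ∎

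### B.2 Checking the Conditions

*Proof of Proposition 5.* By (2), a function $f$ lies in $\mathcal F$ if and only if it is additive, $f(\cdot,\boldsymbol 0)\in W$, and each $f(\cdot,\boldsymbol e_d(b))-f(\cdot,\boldsymbol 0)$ is constant on the cells of $\psi_d$. Apply this to $f=r$ and to $f=Pw$. We find that (C1)–(C3) are equivalent to the following: $r_{\boldsymbol 0}\in W$, $P_{\boldsymbol 0}W\subseteq W$, and (L) and (N) hold with $W$ in place of $W(\boldsymbol\psi)$.

The space $W(\boldsymbol\psi)$ is the smallest one that contains $r_{\boldsymbol 0}$ and the cell indicators and is invariant under $P_{\boldsymbol 0}$. Conditions (L) and (N) pass to subspaces. The claim follows. ∎

*Proof of Theorem 6.* Start with one cell for each $d$. In each round, compute a spanning set of $W(\boldsymbol\psi)$ and split the cells of each $\psi_d$ according to the values of the functions listed in (L). Stop when no cell splits, call the result $\boldsymbol\psi^*$, and accept if it satisfies (N).

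At most $D(|\mathcal S|-1)$ rounds split a cell. By the Cayley–Hamilton theorem, the vectors $P_{\boldsymbol 0}^kv$ with $k<|\mathcal S|$ span $W(\boldsymbol\psi)$. They are polynomially many and have polynomial bit length, so the running time is polynomial.

The output satisfies (L), so acceptance gives an additive abstraction. Conversely, let $\boldsymbol\psi'$ satisfy (L) and (N). If $\boldsymbol\psi'$ refines the current $\boldsymbol\psi$ in every coordinate, then $W(\boldsymbol\psi)\subseteq W(\boldsymbol\psi')$. By (L) for $\boldsymbol\psi'$, the next round splits no cell of $\boldsymbol\psi'$. By induction, $\boldsymbol\psi'$ refines $\boldsymbol\psi^*$. Hence $W(\boldsymbol\psi^*)\subseteq W(\boldsymbol\psi')$, and $\boldsymbol\psi^*$ satisfies (N). So the algorithm accepts, and its output is the coarsest solution. ∎

### B.3 Regularized Q-Functions

**Lemma 7.** *The functions $U_\theta$, $G_\theta$ and $Q_\theta$ are real-analytic on $(0,1)\times\mathbb R\times\mathbb R^m$. Moreover, $\partial_\beta G_\theta=Q_\theta$, and $G_\theta=0$ at $\beta=0$.*

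*Proof.* Substituting the first equation of (4) into the second exhibits $U_\theta$ as the fixed point of a map that is analytic in $(U,\theta)$. Its Jacobian in $U$ is $\gamma$ times a stochastic matrix, so the map is a contraction in the sup norm. The analytic implicit function theorem then shows that $U_\theta$ is analytic. So are $G_\theta$, $\pi_\theta$ and $Q_\theta$.

Differentiating (4) gives
$$\partial_\beta G_\theta=r_c+\gamma P\,\partial_\beta U_\theta,\qquad \partial_\beta U_\theta(s)=\sum_{\boldsymbol a}\pi_\theta(\boldsymbol a|s)\,\partial_\beta G_\theta(s,\boldsymbol a).$$
This is the Bellman equation of $\pi_\theta$ for $r_c$, so $\partial_\beta G_\theta=Q_\theta$. At $\beta=0$, the zero functions solve (4). ∎

### B.4 Linear Independence of Log-Sum-Exp Terms

***Background on Ax's theorem.*** We use the following case of [4, Theorem 3]. It is obtained from the fraction field of the real-analytic functions on $\mathbb R^m$, with the partial derivatives as derivations and $\mathbb R$ as the field of constants.

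> Let $u_1,\dots,u_N$ be real-analytic functions of $t\in\mathbb R^m$ such that no nontrivial rational linear combination of them is constant. Then
> $$\operatorname{trdeg}_{\mathbb R}\mathbb R(u_1,\dots,u_N,e^{u_1},\dots,e^{u_N})\ \ge\ N+\operatorname{rank}\big(\partial u/\partial t\big),$$
> where the rank is the largest rank of the Jacobian at any point.

Index the coordinates of $t\in\mathbb R^m$ by the pairs $(d,b)$ with $b\in\mathcal A_d\setminus\{0\}$, and let $\epsilon_{d,b}$ be the corresponding unit vectors. Consider indices $i=1,\dots,n$, each with a type $d(i)\in\{1,\dots,D\}$, such that every type occurs. For each $i$ and each $b\in\mathcal A_{d(i)}\setminus\{0\}$, let $x_{i,b}$ be a real-analytic function of $t$. Put
$$y_i=\log\Big(1+\sum_{b\ne0}e^{x_{i,b}}\Big).$$

**Lemma 8.** *Let $\mathbb K\subset\mathbb R$ be a field and let $\gamma\in\mathbb R$ be transcendental over $\mathbb K$. Assume the following.*

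- **(H1)** *There are real constants $\kappa_{i,b}$ and rational functions $K_{(i,b),j}\in\mathbb K(X)$, all defined and equal to zero at $X=0$, such that*
$$x_{i,b}=t_{d(i),b}+\kappa_{i,b}+\sum_j K_{(i,b),j}(\gamma)\,y_j.$$
- **(H2)** *Distinct indices of the same type have distinct tuples of functions $(x_{i,b})_b$.*
- **(H3)** *Along $t=(-T,\dots,-T)$, we have $\nabla x_{i,b}\to\epsilon_{d(i),b}$ as $T\to\infty$.*

*Then the constant function $1$, the coordinates $t_{d,b}$ and the functions $y_1,\dots,y_n$ are linearly independent over $\mathbb R$.*

*Proof.* Write $[f]$ for the class of $f$ modulo constants. Let $\Lambda$ be the additive group generated by the classes $[x_{i,b}]$. It is finitely generated and torsion-free, hence free of some rank $\nu$. Define
$$k_{\mathbb R}=\dim_{\mathbb R}\Big\{\alpha\in\mathbb R^n:\ \sum_i\alpha_iy_i\text{ is affine in }t\Big\},\qquad k_{\mathbb Q}=\dim_{\mathbb Q}\Big\{\alpha\in\mathbb Q^n:\ \sum_i\alpha_i[y_i]\in\mathbb Q\Lambda\Big\}.$$
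We must show that $k_{\mathbb R}=0$.

*Step 1: $k_{\mathbb Q}\le k_{\mathbb R}$.* Take a basis $\alpha^{(1)},\dots,\alpha^{(k_{\mathbb Q})}$ of the second space. Choose rational vectors $\mu^{(l)}$ with
$$\sum_i\alpha^{(l)}_i[y_i]=\sum_{i,b}\mu^{(l)}_{i,b}[x_{i,b}].$$
Substituting (H1) shows that each vector $\alpha^{(l)}-K(\gamma)^\top\mu^{(l)}$ lies in the first space.

The matrix with columns $\alpha^{(l)}-K(X)^\top\mu^{(l)}$ has full column rank at $X=0$. So one of its maximal minors is a nonzero element of $\mathbb K(X)$. This minor does not vanish at the transcendental number $\gamma$. The vectors are therefore independent, and $k_{\mathbb Q}\le k_{\mathbb R}$.

*Step 2: applying Ax's theorem.* Choose integer combinations $u_1,\dots,u_\nu$ of the $x_{i,b}$ whose classes form a basis of $\Lambda$, and put $E_l=e^{u_l}$. Add $n-k_{\mathbb Q}$ of the $y_i$ to obtain functions $u_1,\dots,u_N$, with $N=\nu+n-k_{\mathbb Q}$, whose classes form a basis of the rational span of all the $[x_{i,b}]$ and $[y_i]$.

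By (H3), and because every type occurs, the Jacobian of the $x_{i,b}$ has rank $m$ at some point. The same is then true of $u$. Ax's theorem gives
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(u,e^u)\ge\nu+n-k_{\mathbb Q}+m.$$

We now bound the left side from above. By (H1), every $u_l$ lies in the real span of $1$, $t$ and $y$. That span has dimension $1+m+n-k_{\mathbb R}$, so
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(u)\le m+n-k_{\mathbb R}.$$
Each $e^{x_{i,b}}$ is a positive constant times a Laurent monomial in $E_1,\dots,E_\nu$. Hence each $e^{y_i}$ is a Laurent polynomial in them, and $\mathbb R(e^u)=\mathbb R(E_1,\dots,E_\nu)$. Let $\nu'\le\nu$ be the transcendence degree of this field. Comparing the two bounds gives
$$\nu'\ge\nu+k_{\mathbb R}-k_{\mathbb Q}.$$
Together with Step 1, this forces $k_{\mathbb R}=k_{\mathbb Q}$ and $\nu'=\nu$. In particular, $E_1,\dots,E_\nu$ are algebraically independent over $\mathbb R$.

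*Step 3: $k_{\mathbb Q}=0$.* By Step 2, $\mathbb R[E_1^{\pm1},\dots,E_\nu^{\pm1}]$ is a Laurent polynomial ring. It has unique factorization, and its units are the nonzero constant multiples of the monomials $E^\sigma$, $\sigma\in\Lambda$. In this ring,
$$f_i:=e^{y_i}=1+\sum_{b\ne0}\omega_{i,b}\,E^{[x_{i,b}]},\qquad\omega_{i,b}>0.$$
Taking the limit of the gradient as in (H3) defines a homomorphism $\deg:\Lambda\to\mathbb Z^m$ with $\deg[x_{i,b}]=\epsilon_{d(i),b}$.

*Each $f_i$ is prime.* Compose $\deg$ with the projection onto the coordinates of type $d(i)$. This map sends the classes $[x_{i,b}]$, for this $i$, to a basis of its target. Together with a basis of its kernel, these classes therefore form a basis of $\Lambda$. In the corresponding variables, $f_i$ is a polynomial of degree one with nonzero constant term. It is thus prime in the polynomial ring and divides no monomial, so it remains prime in the Laurent ring.

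*Distinct $f_i$ are not associates.* Suppose $f_i=\omega E^\sigma f_j$ for a constant $\omega$. Comparing the degrees of the monomials on the two sides gives
$$\{0\}\cup\{\epsilon_{d(i),b}\}_b=\deg\sigma+\big(\{0\}\cup\{\epsilon_{d(j),b}\}_b\big).$$
Both untranslated sets have coordinatewise minimum $0$. Hence $\deg\sigma=0$ and $d(i)=d(j)$. The monomial $E^\sigma$ occurs in $f_i$, whose only term of degree $0$ is the constant $1$. So $\sigma=0$ and $\omega=1$. Matching the terms of degree $\epsilon_{d(i),b}$ now gives $x_{i,b}=x_{j,b}$ for all $b$, and (H2) implies $i=j$.

If $k_{\mathbb Q}>0$, clearing denominators gives a nonzero $\alpha\in\mathbb Z^n$ with $\sum_i\alpha_i[y_i]\in\Lambda$. Exponentiating shows that $\prod_if_i^{\alpha_i}$ is a unit, which contradicts unique factorization. Therefore $k_{\mathbb R}=k_{\mathbb Q}=0$. ∎

### B.5 The Equivalence

*Proof of Theorem 3.* We refer to the three statements of the theorem as (1), (2) and (3) in the headings below.

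**(1) implies (2).** Note that $r_c\in\mathcal F$. For $f=w+\sum_dg_d\in\mathcal F$, the product form of $\pi$ gives
$$\log\sum_{\boldsymbol a}\pi(\boldsymbol a|s)e^{f(s,\boldsymbol a)}=w(s)+\sum_d\log\sum_b\pi_d(b|s)\,e^{g_d(\psi_d(s),b)}.$$
This lies in $W$ by (C3). The contraction that defines $G_\theta$ therefore preserves $\mathcal F$, so $G_\theta\in\mathcal F$. It follows that $\pi_\theta$ is a product policy whose $d$-th factor depends only on $\psi_d(s)$. Theorem 1, applied to $(p,r_c,\pi_\theta)$, gives $Q_\theta\in\mathcal F$. Thus both $G_\theta$ and $Q_\theta$ are additive.

**(2) implies (3).** This is immediate.

**(3) implies (1).** We proceed in four steps.

*Step 1: $G_\theta$ is additive everywhere.* By Eqn. (2) and Lemma 7, additivity of $Q_\theta$ means that finitely many analytic functions of $\theta$ vanish. A real-analytic function on a connected open set that vanishes on a set of positive measure is identically zero [18]. So $Q_\theta$ is additive for every $\theta$. Integrating $\partial_\beta G_\theta=Q_\theta$ from $\beta=0$ shows that $G_\theta$ is additive for every $\theta$. If the hypothesis is made about $G_\theta$, analyticity gives this conclusion directly.

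*Step 2: constructing the abstractions.* Let $\mathbb K$ be the field generated by all the numbers $p(s'|s,\boldsymbol a)$, $r(s,\boldsymbol a)$ and $\log\pi_d(b|s)$. It is countable, so we can fix $\gamma\in(0,1)$ and $\beta>0$ that are algebraically independent over $\mathbb K$. From now on only $t=\beta c\in\mathbb R^m$ varies, and we write $U,G$ for $U_\theta,G_\theta$.

Put
$$\ell(s)=\log\pi(\boldsymbol 0|s),\qquad \lambda_{d,b}(s)=\log\frac{\pi_d(b|s)}{\pi_d(0|s)}.$$
For $b\ne0$, define
$$x_{d,b}(s)=\lambda_{d,b}(s)+G(s,\boldsymbol e_d(b))-G(s,\boldsymbol 0)=t_{d,b}+\lambda_{d,b}(s)+\beta\rho_{d,b}(s)+\gamma(\Delta_{d,b}U)(s).\tag{5}$$
Place $s$ and $s'$ in the same cell of $\psi_d$ if $x_{d,b}(s)=x_{d,b}(s')$ as functions of $t$ for all $b\neq0$.

List the cells of all the $\psi_d$ as $i=1,\dots,n$, counting cells of different abstractions separately. Let cell $i$ belong to $\psi_{d(i)}$, have indicator $\chi_i$, and contain the state $s_i$. Set $x_{i,b}=x_{d(i),b}(s_i)$ and define $y_i$ as in Section B.4.

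Because $G$ is additive and $\pi$ is a product,
$$e^{U(s)}=\pi(\boldsymbol 0|s)\,e^{G(s,\boldsymbol 0)}\prod_d\Big(1+\sum_{b\ne0}e^{x_{d,b}(s)}\Big).$$
Taking logarithms gives $U=\ell+\beta r_{\boldsymbol 0}+\gamma P_{\boldsymbol 0}U+\sum_iy_i\chi_i$. With $M(X)=(I-XP_{\boldsymbol 0})^{-1}$, this becomes
$$U=M(\gamma)(\ell+\beta r_{\boldsymbol 0})+\sum_iy_i\,M(\gamma)\chi_i.\tag{6}$$

*Step 3: Lemma 8 applies.* Substituting (6) into (5) gives (H1), with
$$K_{(i,b),j}(X)=X\,\big(\Delta_{d(i),b}M(X)\chi_j\big)(s_i).$$
Hypothesis (H2) holds by construction.

For (H3), first note that whenever all coordinates of $t$ are nonpositive, (4) gives
$$\frac{\min_s\big(\ell(s)+\beta r_{\boldsymbol 0}(s)\big)}{1-\gamma}\le U\le\frac{\beta\|r\|_\infty}{1-\gamma}.$$
By (5), every $x_{d,b}(s)$ therefore tends to $-\infty$ along $t=(-T,\dots,-T)$. Hence
$$\pi_\theta(a_d=b\mid s)=\frac{e^{x_{d,b}(s)}}{1+\sum_{b'\ne0}e^{x_{d,b'}(s)}}\longrightarrow0.$$
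Differentiating (4) shows that $\partial U/\partial t_{d,b}$ is the state-value function of $\pi_\theta$ for the reward $\mathbb 1[a_d=b]$. Its sup norm is at most $\max_s\pi_\theta(a_d=b|s)/(1-\gamma)$, which tends to zero. Differentiating (5) now gives (H3). We conclude that $1,y_1,\dots,y_n$ are linearly independent.

*Step 4: verifying (N) and (L).* Additivity of $G$ says that $\beta\eta_{\boldsymbol a}+\gamma J_{\boldsymbol a}U=0$ for all $t$. Substitute (6) and use linear independence to obtain
$$J_{\boldsymbol a}M(\gamma)\chi_i=0\ \text{ for all }i,\qquad \beta\eta_{\boldsymbol a}+\gamma J_{\boldsymbol a}M(\gamma)(\ell+\beta r_{\boldsymbol 0})=0.$$
Each entry of these equations is a rational function over $\mathbb K$, evaluated at the algebraically independent pair $(\gamma,\beta)$. So the equations remain true when $(\gamma,\beta)$ is replaced by indeterminates $(X,Y)$.

Expand $M(X)=\sum_{k\ge0}X^kP_{\boldsymbol 0}^k$, and take the coefficient of $Y$ in the second equation. This gives
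$$\eta_{\boldsymbol a}=0,\qquad J_{\boldsymbol a}P_{\boldsymbol 0}^kr_{\boldsymbol 0}=0,\qquad J_{\boldsymbol a}P_{\boldsymbol 0}^k\chi_i=0\qquad(k\ge0),$$
which is (N).

Next, let $s$ and $s'$ lie in the same cell of $\psi_d$, and write $\delta v=v(s)-v(s')$. By (5), for $b\ne0$ and all $t$,
$$\delta\lambda_{d,b}+\beta\,\delta\rho_{d,b}+\gamma\,\delta\Delta_{d,b}U=0.$$
The same argument yields the formal identities
$$\delta\Delta_{d,b}M(X)\chi_i=0,\qquad \delta\lambda_{d,b}+Y\delta\rho_{d,b}+X\,\delta\Delta_{d,b}M(X)(\ell+Yr_{\boldsymbol 0})=0.$$
Setting $X=Y=0$ in the second gives $\delta\lambda_{d,b}=0$ for all $b\ne0$, so $\pi_d(\cdot|s)=\pi_d(\cdot|s')$. Its coefficient of $Y$ gives $\delta\rho_{d,b}=0$ and $\delta\Delta_{d,b}P_{\boldsymbol 0}^kr_{\boldsymbol 0}=0$ for all $k$. The first identity gives $\delta\Delta_{d,b}P_{\boldsymbol 0}^k\chi_i=0$ for all $k$ and $i$. This is (L).

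By Proposition 5, $(\boldsymbol\psi,W(\boldsymbol\psi))$ is an additive abstraction. ∎

### B.6 Hardness without Regularization

*Proof of Proposition 4.* It is NP-complete to decide whether a graph with vertices $1,\dots,n$ and nonempty edge set $\mathcal E$ has a cut with at least $k\ge1$ edges [17]. Given such an instance, let $\mathcal A_1=\{0,1,\dots,n,*\}$, $\mathcal A_2=\{0,1\}$ and $\gamma=1/2$. Write $c_b$ for $c_1(b)$.

At all states except a root state, which is never re-entered, $a_2$ affects neither $r$ nor $p$. The optimal Q-function is therefore additive at those states. The offset $c_2(1)$ adds the same constant to all of their values, and we omit that constant.

Each non-root state has the *permitted* values of $a_1$ listed below. Any other value has reward $-2$ and leads to $s_\bot$, so it is never optimal when $c\in[0,1]^m$. Let $\kappa=1+(k-1)/(4|\mathcal E|)$.

| State | Permitted $a_1$ | Reward | Next state |
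|---|---|---|---|
| $s_\bot$ | $0$ | $0$ | $s_\bot$ |
| $v_i$, for each vertex $i$ | $i$ | $0$ | $s_\bot$ |
| $v_{ij}$, for each edge $ij$ | $i$ or $j$ | $0$ | $s_\bot$ |
| $s_{\rm L}$ and $s_{\rm R}$ | $0$ | $\kappa$ | $v_i$, for a uniform endpoint $i$ of a uniform edge |
| $s_{\rm R}$ | $*$ | $0$ | $v_{ij}$, for a uniform edge $ij$ |

The optimal values satisfy
$$V^*(s_{\rm L})=\kappa+\frac1{2|\mathcal E|}\sum_{ij\in\mathcal E}\frac{c_i+c_j}2,\qquad V^*(s_{\rm R})=\max\Big\{V^*(s_{\rm L}),\ c_*+\frac1{2|\mathcal E|}\sum_{ij\in\mathcal E}\max(c_i,c_j)\Big\}.$$

The root has zero reward. It leads to $s_{\rm R}$ under the action $(*,1)$ and to $s_{\rm L}$ under every other action. So the optimal Q-function is additive exactly when $V^*(s_{\rm R})=V^*(s_{\rm L})$, that is, when
$$c_*+\frac1{4|\mathcal E|}\sum_{ij\in\mathcal E}|c_i-c_j|\le\kappa.$$
The left side is convex in $c$. Its maximum over the cube is attained at a vertex and equals $1+\mathrm{maxcut}/(4|\mathcal E|)$. Hence additivity holds for all $c\in[0,1]^m$ if and only if no cut has $k$ or more edges.

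If such a cut exists, the inequality holds strictly near $c=0$ and fails near a maximizing vertex. This gives the two open sets mentioned in Section 3.3. ∎

## C More Illustrative Examples

In both examples, $\mathcal A=\{0,1\}^2$ and $\pi$ is uniform. A root state with zero reward leads to $s_{\rm R}$ under $(1,1)$ and to $s_{\rm L}$ otherwise. The state $s_\bot$ is absorbing with zero reward. Away from the root, Q-functions are always additive. At the root, they are additive exactly when $s_{\rm L}$ and $s_{\rm R}$ have equal values.

**Example 2** (Both improvement and offsets are needed). Let $s_{\rm L}$ and $s_{\rm R}$ lead to $s_\bot$, with $r(s_{\rm L},\boldsymbol a)=a_1$ and $r(s_{\rm R},\boldsymbol a)=1-a_1$. Under $\pi$ itself, the two states have equal values for every $\gamma$ and $c$. When $c=0$, symmetry gives them equal values under $\pi_\theta$ for every $\gamma$ and $\beta$.

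Nevertheless, there is no additive abstraction. The function $\rho_{1,1}$ takes the values $1$ and $-1$ at the two states, so (L) places them in different cells of $\psi_1$. If $\chi$ is the indicator of the cell containing $s_{\rm L}$, then $J_{(1,1)}\chi$ equals $-1$ at the root, which violates (N). ◁

**Example 3** (One discount factor is not enough). Let $s_{\rm L}$ give reward $1$ and lead to $s_\bot$. Let $s_{\rm R}$ give reward $0$ and lead to a further state, which gives reward $2$ and leads to $s_\bot$. Away from the root, actions matter only through their offsets, so $\pi_\theta$ is the same at all non-root states.

The values of $s_{\rm L}$ and $s_{\rm R}$ then differ by $1-2\gamma$. Thus $Q_\theta$ is additive for every $\beta$ and $c$ when $\gamma=1/2$, and for no other discount factor. By Theorem 1, there is no additive abstraction. ◁
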